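# The regret of pricing by likelihood gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang's axioms for likelihood gambles price a bet from the likelihoods of competing models, without a prior. We ask how well any preference satisfying them can price $T$ successive bets on binary outcomes. With $K$ arbitrary models, a uniform prior has logarithmic regret at most $\ln K$. Every preference satisfying the axioms has worst-case regret at least $(1-1/K)T\ln 2$. A version of Giang's formula tuned to $K$ and $T$ attains this leading term. For two models the untuned formula does not, and its exact regret follows a Fibonacci-type recurrence. For i.i.d. coins, every fixed preference has linear worst-case regret on almost every pair of biases. If the biases lie in $[1/3,2/3]$ and the preference may depend on $T$, the optimal order is $\sqrt T$.

## 1 Sequences of likelihood gambles

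A likelihood gamble $\{\ell_i/v_i\}$ lists, for each model $i$, its normalized likelihood $\ell_i$ and the value $v_i$ it gives to an action. Giang [4] axiomatizes preferences over such gambles and derives a pricing formula under a constant ambiguity attitude. In his coin-tossing example the prices are close to Bayesian predictive probabilities. We study how far a better choice of attitude, or of any preference within the axioms, can improve these prices.

There are $K\ge2$ models of a sequence of Heads and Tails. After each history, model $i$ gives the next Head a probability $v_i\in(0,1)$, which may depend on the history. Write $\Pr_i$ for its probability of the history, and put $\ell_i=\Pr_i/\max_j\Pr_j$. A bet paying one unit of utility on Head is then the gamble $\{\ell_i/v_i\}$. Before each toss, Player names her price $V$ for this bet, and she will buy or sell at that price.

Let $Q$ be the product, over past tosses, of $V$ for a Head and $1-V$ for a Tail. Put $W_i=\Pr_i/Q$. This is the capital of a trader who starts with one unit and always stakes the fraction $v_i$ on Head and the rest on Tail at Player's prices.

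**Definition 1** *The* regret *on a sequence is $\max_i\ln W_i$. For a preference $\succeq$ and a class $\mathcal C$ of model sets:*

- *$R_T(\succeq,\mathcal C)$ is the supremum of the regret over $\mathcal C$ and over sequences of length $T$.*
- *The* honest regret *$H_T(\succeq,\mathcal C)$ is the supremum over $\mathcal C$ of $\max_i\mathbf E_i\ln W_i$, where $\mathbf E_i$ draws the $T$ outcomes from model $i$.*

*We write $K$ in place of $\mathcal C$ for the class of all sets of $K$ models.*

The quantity $\mathbf E_i\ln W_i$ is the expected sum, over tosses, of the Bernoulli relative entropies $\mathrm{kl}(v_i,V)$. Thus $0\le H_T\le R_T$. A uniform prior gives $Q=\frac1K\sum_i\Pr_i$ and regret at most $\ln K$. Ignoring the data and always quoting $1/2$ gives regret at most $T\ln2$.

| Models | Data | Uniform prior | Best preference under the axioms |
|---|---|---|---|
| $K$ arbitrary, $T\ge\ln K$ | arbitrary | $\le\ln K$ | $(1-\frac1K)T\ln2+O(\sqrt{T\ln K})$ |
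| $K$ arbitrary, $T\ge K-1$ | from one of the models | $\le\ln K$ | $\Theta(K)$ |
| two coins in $[\frac13,\frac23]$ | arbitrary | $\le\ln2$ | $\Theta(\sqrt T)$ |

Table 1: Optimal regret. The preference may depend on $K$ and $T$, and the models are chosen after it.

## 2 Axioms and prices

A gamble is a number in $[0,1]$ or, recursively, a finite unordered list $\{\alpha_i/f_i\}$ of gambles with weights $\alpha_i\ge0$ and $\max_i\alpha_i=1$. The axioms of [4] are as follows.

- (A1) $\succeq$ is a weak order.
- (A2) If $f\succ g\succ h$, some gamble $\{\alpha/f,\beta/h\}$ is better than $g$ and some is worse.
- (A3) If $f\succeq g$, then $\{\alpha/f,\beta/h\}\succeq\{\alpha/g,\beta/h\}$.
- (A4) $\{\alpha/\{\alpha_i/f_i\},\ \beta/\{\beta_j/g_j\}\}\sim\{\alpha\alpha_i/f_i\}\cup\{\beta\beta_j/g_j\}$.
- (A5) $\{\alpha_i/f\}\sim f$.
- (A6) On numbers, $\succeq$ agrees with $\ge$.

From now on, a *preference* is a relation satisfying A1–A6. The lower bounds do not use A2.

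**Definition 2** *The* price *of $g$ is $P(g)=\sup\{x\in[0,1]:g\succeq x\}$, with $\sup\emptyset=0$.*

Prices respect the preference, and $P(g)=x$ whenever $g\sim x$.

We argue from the axioms because the binary utility representation does not cover all preferences. For example, rank a gamble by the smallest number reachable along weights equal to 1. This maximum likelihood rule satisfies A1–A6, but it makes no gamble $\{\alpha/1,\beta/0\}$ indifferent to $1/2$. Theorem 3 of [4] therefore needs a further hypothesis.

Each preference has a *mirror image*. Let $\bar f$ be $f$ with every numerical reward $x$ replaced by $1-x$, and put $f\succeq^*g$ iff $\bar g\succeq\bar f$. This is again a preference, and A1 and A6 give $P^*(g)=1-P(\bar g)$. Exchanging Head and Tail in both models and data turns the regrets of $\succeq$ into those of $\succeq^*$.

For $p<q$ and real $s$, define
$$g_{p,q}(s)=\{\min(1,e^{-s})/p,\ \min(1,e^s)/q\},\qquad V_{p,q}(s)=P(g_{p,q}(s)).$$
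Here $s$ is the log likelihood ratio in favor of the reward $q$.

**Lemma 1** *For every preference:*

*(i) A gamble with positive weights whose rewards take the two values $p,q$ is indifferent to $\{\alpha/p,\beta/q\}$, where $\alpha,\beta$ are the largest weights of $p$ and $q$.*

*(ii) $V_{p,q}$ is nondecreasing, with values in $[p,q]$.*

*(iii) If $s\le0$ and $p\le r<V_{p,q}(s)$, then $V_{r,q}(s)=V_{p,q}(s)$.*

**Proof.** (i) By A4 the gamble is indifferent to $\{\alpha/f,\beta/f'\}$, where all rewards of $f$ are $p$ and all rewards of $f'$ are $q$. Apply A5 and A3.

(ii) Write $g=g_{p,q}$. By A3, A5 and A6, $p\preceq g(s)\preceq q$. Let $s\le s'\le0$. Using $q\sim\{1/q\}$, A4 and (i), we get
$$\{1/g(s),\ e^{s'}/q\}\sim g(s').\tag{1}$$
The left side is at least as good as $\{1/g(s),e^{s'}/g(s)\}\sim g(s)$. Similarly, if $0\le s\le s'$, then $g(s)\sim\{e^{-s}/p,1/g(s')\}\preceq g(s')$.

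(iii) We have $p\preceq r\preceq g(s)$. By A3 and (1),
$$g(s)\preceq\{1/r,e^s/q\}\preceq\{1/g(s),e^s/q\}\sim g(s).\qquad\blacksquare$$

Part (iii) drives the lower bounds. The prediction of the leading model can be raised almost to Player's price without moving that price.

## 3 A bound for all ambiguity attitudes

**Theorem 1** *For every preference, $K\ge2$ and $T\ge1$,*
$$R_T(\succeq,K)\ge\bigl(T-\lfloor T/K\rfloor\bigr)\ln2,\qquad H_T(\succeq,K)\ge\min(T,K-1)\ln2 .$$

**Proof.** Fix $\varepsilon\in(0,1/2)$, and put $q=1-\varepsilon$ and $\rho=V_{\varepsilon,q}(0)$. Passing to the mirror image if necessary, assume $\rho\le1/2$. Let $r=\max(\varepsilon,(1-\varepsilon)\rho)$. Either $r=\varepsilon$ or $\varepsilon<r<\rho$, so Lemma 1(iii) gives $V_{r,q}(0)=\rho$.

At toss $t$, let the model $i\equiv t\pmod K$ predict $r$ and let all others predict $q$. Let every outcome be Head. The model whose turn it is has predicted $r$ no more often than any other, so its normalized likelihood is 1. By Lemma 1, the price is $V_{r,q}(s)$ for some $s\le0$, and hence is at most $\rho$.

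Model $K$ predicts $r$ exactly $\lfloor T/K\rfloor$ times. Each such toss multiplies $W_K$ by at least $1-\varepsilon$, and every other toss multiplies it by at least $2(1-\varepsilon)$. Letting $\varepsilon\to0$ proves the first bound.

Now draw the data from model $K$, and let $t\le K-1$. With probability at least $q^K$, all earlier outcomes are Heads. Then model $K$ predicts $q$ and the price is at most $1/2$. So toss $t$ contributes at least $q^K\mathrm{kl}(q,1/2)$ to $\mathbf E_K\ln W_K$, and this tends to $\ln2$. Later tosses contribute nonnegative amounts. $\blacksquare$

In this construction $K$ coins are tossed in rotation, one of them differs from the others, and the models disagree about which one. In the worst case, Player saves at most a fraction $1/K$ of the regret of ignoring the data.

The reduction axiom A4 is essential. The recursive average $P(\{\alpha_i/f_i\})=\sum\alpha_iP(f_i)/\sum\alpha_i$ satisfies the other five axioms and gives the prices of the uniform prior.

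## 4 Regret under tempered pricing

Fix $c\in\mathbb R$ and $\gamma>0$. Put $z(x)=e^{-c}x/(1-x)\in[0,\infty]$ and
$$U(x)=\bigl\langle\min(1,z(x))^{1/\gamma},\ \min(1,1/z(x))^{1/\gamma}\bigr\rangle .$$
Extend $U$ by the componentwise rule $U(\{\alpha_i/f_i\})=\max_i\alpha_iU(f_i)$. The larger component is always 1. Let $\succeq_{c,\gamma}$ rank gambles by the ratio of the first component to the second.

This is a preference, as in [4, Theorem 9]. Axioms A1 and A6 are immediate, and A4 and A5 are identities for $U$. Monotonicity in each component gives A3, and continuity in the weights gives A2.

With $w_i=\ell_i^\gamma$ and $z_i=z(v_i)$, the price $V$ of $\{\ell_i/v_i\}$ is given by
$$z(V)=\frac\alpha\beta,\qquad \alpha=\max_iw_i\min(1,z_i),\qquad\beta=\max_iw_i\min(1,1/z_i).\tag{2}$$
For $\gamma=1$ this is the pricing formula of [4] with ambiguity premium $c$.

We have $\max(\alpha,\beta)=1$. If $j$ attains $\beta$, then $\alpha/\beta\ge z_j$. If $k$ attains $\alpha$, then $\alpha/\beta\le z_k$. Thus
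$$v_j\le V\le v_k.\tag{3}$$

**Lemma 2** *Let Player use $\succeq_{c,\gamma}$, and put $\mu=e^{|c|}$. Suppose a toss multiplies each $W_i$ by $m_i$. Then there is a model $j$ with $m_j\le1$ such that either*

*(a) $m_i\le1+\mu w_j$ for all $i$, or*

*(b) $w_j=1$ and $m_i\le1+\mu/w_i$ for all $i$.*

**Proof.** Mirroring replaces $c$ by $-c$, so assume the outcome is Head. Then $m_i=v_i/V$ and $1/V\le1+\mu\beta/\alpha$. Let $j$ attain $\beta$. By (3), $m_j\le1$.

If $\alpha=1$, then (a) follows from $\beta\le w_j$. Otherwise $\beta=w_j=1$. If $z_i\ge1$, then $\alpha\ge w_i$, which gives (b). If $z_i<1$, then $z(V)\ge w_iz_i$. This implies $V\ge w_iv_i$, so $m_i\le1/w_i$. $\blacksquare$

**Theorem 2** *If $T\ge\ln K$ and $\gamma=\frac{2\ln2}{K}\sqrt{\frac{\ln K}{2T}}$, then*
$$R_T(\succeq_{0,\gamma},K)\le(1-1/K)\,T\ln2+\sqrt{8T\ln K}.$$

**Proof.** Put $\nu=K/(2\ln2)>1$ and $\kappa=\nu\gamma\le1$. For every $x>0$,
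$$\ln(1+x)\le\frac{\ln2}{K}\,(K-1+x^\nu).\tag{4}$$
Indeed, the two sides agree at $x=1$, and the derivative $x^{\nu-1}/2-1/(1+x)$ of the right side minus the left has the sign of $x-1$.

Let $S=\sum_iW_i^\kappa$. A toss multiplies $S$ by $\sum_i\pi_im_i^\kappa$, where $\pi_i=w_i^\nu/Z$ and $Z=\sum_iw_i^\nu\ge1$. Take $j$ from Lemma 2. Put $M_j=1$, and for $i\ne j$ let $M_i$ be the lemma's upper bound on $m_i$. We claim that
$$\sum_i\pi_i\ln M_i\le(1-1/K)\ln2,\qquad\sum_i\pi_i(M_i-1)\le2.\tag{5}$$

In case (a), $1-\pi_j\le(K-1)/(K-1+w_j^\nu)$. The first claim follows from (4) at $x=w_j$, and the second from $M_i\le2$.

In case (b), apply (4) at $x=1/w_i$ to get
$$\sum_{i\ne j}w_i^\nu\ln M_i\le\frac{\ln2}K\sum_{i\ne j}\bigl((K-1)w_i^\nu+1\bigr)=(1-1/K)Z\ln2 .$$
Young's inequality gives $w^{\nu-1}\le1/\nu+w^\nu$. The second sum in (5) is therefore at most $(2\ln2+Z-1)/Z\le2$.

For $M\ge1$ and $\kappa\le1$, the exponential series gives $M^\kappa\le1+\kappa\ln M+\kappa^2(M-1)$. By (5), each toss increases $\ln S$ by at most $\kappa(1-1/K)\ln2+2\kappa^2$. Initially $S=K$, so
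$$\max_i\ln W_i\le\frac{\ln S}\kappa\le\frac{\ln K}\kappa+(1-1/K)T\ln2+2\kappa T .$$
Substitute $\kappa=\sqrt{\ln K/(2T)}$. $\blacksquare$

The coefficient of $T$ in Theorem 1 is therefore exact for every $K$. For two models we can also compute the regret of the original formula.

**Theorem 3** *Let $G_{-1}=G_0=1$ and $G_{t+1}=e^{|c|}G_t+G_{t-1}$. Then $R_T(\succeq_{c,1},2)=\ln G_T$.*

**Proof.** Before each toss, label the models so that $W_1\ge W_2$. Then $w_1=1$ and $w_2=W_2/W_1$. By Lemma 2, one capital does not increase. The other ends at most at $\max(W_2+\mu W_1,\ W_1+\mu W_2)=\mu W_1+W_2$. By induction, after $t$ tosses the larger capital is at most $G_t$ and the smaller is at most $G_{t-1}$.

For the lower bound, assume $c\le0$ by mirroring, and let every outcome be Head. Let the leader predict the $v_1$ with $z(v_1)=w_2$, and let the other model predict $1-\varepsilon>1/2$. Then $\alpha=w_2$ and $\beta=1$, so $V=v_1$ and $1/V=1+\mu/w_2$. The capitals become $W_1$ and $(1-\varepsilon)(\mu W_1+W_2)$. Let $\varepsilon\to0$. $\blacksquare$

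Ambiguity neutrality ($c=0$) is thus the best constant attitude for two models. It lets the richer trader's capital approach $2,3,5,8,\dots$. Its regret per toss tends to $\ln\frac{1+\sqrt5}2\approx0.481$, whereas the optimum is $\frac12\ln2\approx0.347$.

When the data come from one of the models, the neutral formula is optimal up to a constant factor for $T\ge K-1$.

**Theorem 4** *For every $T$, $H_T(\succeq_{0,1},K)\le48(K-1)$.*

**Proof.** Let model 1 generate the data, and put
$$D(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .$$
From $\ln m\le2(\sqrt m-1)$ we get $m\ln m-m+1\le(\sqrt m-1)^2(1+2\sqrt m)$. Lemma 2 gives $m_1\le2/\ell_1$ for either outcome. Averaging over the outcomes with weights $V$ and $1-V$ yields
$$\mathrm{kl}(v_1,V)\le4\,\ell_1^{-1/2}D(v_1,V).$$

We claim that $D(v_1,V)\le6\sqrt{\ell_k}\,D(v_1,v_k)$ for some $k$. By mirror symmetry, assume $V\ge v_1$, and let $k$ attain $\alpha$. If $\ell_k\ge1/8$, the claim follows from $v_1\le V\le v_k$. Otherwise $\beta=1$, and $V\le\alpha\le2\ell_kv_k\le v_k/4$. Then $D(v_1,v_k)\ge v_k/4$, so
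$$D(v_1,V)\le2V\le16\ell_kD(v_1,v_k)\le6\sqrt{\ell_k}\,D(v_1,v_k).$$

Hence $\mathrm{kl}(v_1,V)\le24\sum_{i\ne1}\sqrt{\ell_i/\ell_1}\,D(v_1,v_i)$. The right side is 48 times the conditional expected decrease of $\sum_{i\ne1}\sqrt{\ell_i/\ell_1}$ at this toss. That sum is nonnegative and starts at $K-1$. $\blacksquare$

## 5 An example: one coin of unknown bias

The example in [4] tosses a single coin repeatedly. We now restrict to such models, called *coins*, whose predictions are constant.

Take the coins $1/3$ and $2/3$ and the neutral formula. On the alternating sequence Head, Tail, …, Player quotes $1/2,2/3,1/2,2/3,\dots$. She gives each pair of tosses probability $1/6$, while both models give it $2/9$. Her regret is therefore linear. We show that no fixed preference avoids this behavior.

For coins $0<p<q<1$, call the log likelihood ratio in favor of $q$ the *state*. A Head raises it by $a=\ln(q/p)$, and a Tail lowers it by $b=\ln\frac{1-p}{1-q}$. Put
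$$x(s)=V_{p,q}(s)-p,\qquad n_0=\lceil a/b\rceil+\lceil b/a\rceil+1 .$$

**Lemma 3** *For every preference and every real $s$, there is an infinite sequence whose regret at each time $T$ is at least*
$$x(s+a)\left(\frac{p(T-t_0)}{n_0}-2\right)-\frac{T\,x(s)}p,\qquad t_0=1+\frac{|s|+a}{\min(a,b)} .$$

**Proof.** At price $p+x$, a Head lowers $\ln W_p$ by at most $x/p$, and a Tail raises it by at least $x/(1-p)$. Put $\xi=x(s+a)$. If $x(s)\ge p\xi$, the claimed bound is nonpositive and the all-Tail sequence suffices.

Otherwise, play Head exactly when the price is at most $p+p\xi$. By monotonicity, the states at which Head is played form a lower half-line. It contains $s$ but not $s+a$.

The first run of equal outcomes has length at most $t_0$. Later runs of Heads have length at most $\lceil b/a\rceil$, since that many Heads undo the preceding Tail. Likewise, later runs of Tails have length at most $\lceil a/b\rceil$. So after the first run, each block of $n_0$ tosses contains a Head immediately followed by a Tail. There are at least $(T-t_0)/n_0-1$ such pairs.

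Heads played at states at most $s$ cost at most $Tx(s)/p$ in total. Apart from this cost, each pair gains at least $p\xi$:

- If its Head is played at a state at most $s$, its Tail gains at least $p\xi$.
- Otherwise its Head costs at most $\xi$ and leads to a state above $s+a$. Its Tail then gains at least $\xi/(1-p)\ge\xi+p\xi$.

Every Head at a state above $s$ belongs to such a pair, except possibly at toss $T$, where it costs at most $\xi$. The remaining Tails have nonnegative gains. Summing proves the bound. $\blacksquare$

**Theorem 5** *Fix a preference and $q\in(0,1)$. For Lebesgue almost every $p\in(0,1)$, there is an infinite sequence on which the regret for the coins $\{p,q\}$, divided by $T$, has a positive lower limit.*

**Proof.** By mirroring, it suffices to treat $p<q$. Fix a compact interval $J\subset(0,q)$, and let $E$ be the set of $p\in J$ for which no such sequence exists.

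For $p\in E$, Lemma 3 forces $x(s+a)\le n_0x(s)/p^2$ for all $s$. Hence there are $h,C>0$, depending only on $J$ and $q$, such that
$$V_{p,q}(s+h)-p\le C\,\bigl(V_{p,q}(s)-p\bigr)\qquad(p\in E,\ s\in\mathbb R).\tag{6}$$

Fix $p\in E$. We must have $V_{p,q}(s)\to p$ as $s\to-\infty$, since otherwise the all-Tail sequence gives linear regret. Similarly $V_{p,q}(s)\to q$ as $s\to\infty$. Together with (6), the second limit implies $V_{p,q}(s)>p$ for all $s$. Thus the numbers $u_j=V_{p,q}(-jh)$ exceed $p$ and decrease weakly to $p$. Put $d_j=u_{j-1}-u_j$ for $j\ge1$.

Suppose $r\in E$ and $p\le r<u_j$. By Lemma 1(iii), $V_{r,q}$ takes the values $u_j$ and $u_{j-1}$ at $-jh$ and $-(j-1)h$. Applying (6) to $r$ gives $d_j\le C(u_j-r)$. This holds in particular for $r=p$. So the interval $I_j=(u_j-d_j/C,\ u_j)$ lies to the right of $p$ and is disjoint from $E$.

Let $O_n=\bigcup_{j>n}I_j$, an open subset of $(p,u_n)\setminus E$. Extend each of its components to the right by $C$ times its length. The closures of the extended components cover every $[u_j,u_{j-1}]$ with $j>n$ and $d_j>0$. They therefore cover $(p,u_n)$, and
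$$|O_n|\ge\frac{u_n-p}{C+1}.$$
Since $u_n\to p$, no $p\in E$ is a point of outer density one for $E$. By Lebesgue's density theorem, which holds for the outer measure of arbitrary sets, $E$ is null. $\blacksquare$

A preference chosen with knowledge of $T$ can do better, but it must then learn more slowly from honest data. Let $\mathcal P$ be the class of pairs of coins with biases in $[1/3,2/3]$.

**Theorem 6** *For every preference and every $T\ge1$,*
$$H_T(\succeq,\mathcal P)\cdot R_T(\succeq,\mathcal P)\ge10^{-6}\,T .$$
*In particular, $R_T(\succeq,\mathcal P)\ge10^{-3}\sqrt T$.*

**Proof.** Write $H,R$ for the two regrets and $V_0=V_{1/3,2/3}$. By mirroring, assume $V_0(0)\ge1/2$. Let $n$ be the least positive integer with $V_0(-n\ln2)\le5/12$, or $\infty$ if there is none.

For this pair the state moves by $\pm\ln2$, so the first $\min(n,T)$ prices exceed $5/12$ on every sequence. Pinsker's inequality under the coin $1/3$ gives
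$$H\ge\min(n,T)/72.\tag{7}$$
If $n\ge T/100$, then $HR\ge H^2\ge\frac1{72}\cdot\frac T{7200}$, which suffices. So assume $T>100n$.

Divide $[-n\ln2,0]$ into $3n$ intervals of length $h=\frac13\ln2$. Across them, $\min(V_0,1/2)$ rises by at least $1/12$. Some interval $[s,s+h]$ therefore satisfies
$$V_0(s)<1/2,\qquad V_0(s+h)-V_0(s)\ge1/(36n).$$

Take the coins $r=\max(1/3,V_0(s)-\varepsilon)$ and $2/3$. By Lemma 1(iii), $V_{r,2/3}$ agrees with $V_0$ at $s$ and $s+h$. For this pair $a\ge\ln(4/3)>h$, so
$$x(s)\le\varepsilon,\qquad x(s+a)\ge1/(36n).$$
The inequalities $r(1-r)\ge2/9$ and $r^2(1-r)\le4/27$ give $a\le b\le2a$. Hence $n_0\le4$ and $t_0\le3n+2\le T/20$. Lemma 3 yields
$$R\ge\frac1{36n}\left(\frac{19T}{240}-2\right)-3T\varepsilon\ge\frac T{648n}-3T\varepsilon .$$
Let $\varepsilon\to0$ and multiply by (7). $\blacksquare$

**Theorem 7** *Let $0<\gamma\le1$.*

*(i) For any finite set of coins whose logits lie in $[-B,B]$, the regret of $\succeq_{0,\gamma}$ on any sequence of length $T$ is at most $B/\gamma+2B\gamma T$.*

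*(ii) $H_T(\succeq_{0,\gamma},\mathcal P)\le16/\gamma$.*

**Proof.** (i) Index the coins by their logits $\eta$, and code Head as $y_t=1$ and Tail as $y_t=0$. The loss $\lambda_t(\eta)=\ln(1+e^\eta)-y_t\eta$ is convex and 1-Lipschitz. Let $L_t=\lambda_1+\dots+\lambda_t$. For real $u$, let $\eta_t(u)$ be the smallest coin minimizing
$$L_t(\eta)+\frac{\max(0,-\eta)+u\eta}{\gamma},$$
and let $F_t(u)$ be the minimum value. The function $F_t$ is piecewise linear, with derivative $\eta_t(u)/\gamma$ almost everywhere. By (2), the price after $t$ tosses satisfies
$$\operatorname{logit}V=\gamma\bigl(F_t(1)-F_t(0)\bigr)=\int_0^1\eta_t(u)\,du.\tag{8}$$

For $u\in[0,1]$, the term added to $L_t$ lies in $[0,B/\gamma]$. Summing the inequalities $\lambda_t(\eta_t(u))\le F_t(u)-F_{t-1}(u)$ gives
$$\sum_{t\le T}\lambda_t(\eta_t(u))\le\min_\eta L_T(\eta)+B/\gamma.\tag{9}$$

Adding a strictly increasing function to an objective cannot raise its minimizers. After a Tail, $\lambda_t$ and $\eta-\lambda_t$ are strictly increasing, so
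$$\eta_{t-1}(u+\gamma)\le\eta_t(u)\le\eta_{t-1}(u).$$
After a Head, similarly, $\eta_{t-1}(u)\le\eta_t(u)\le\eta_{t-1}(u-\gamma)$. In either case $\int_0^1|\eta_t-\eta_{t-1}|\,du\le2B\gamma$.

By (8) and convexity, Player's loss at toss $t$ is at most
$$\int_0^1\lambda_t(\eta_{t-1}(u))\,du\le\int_0^1\lambda_t(\eta_t(u))\,du+2B\gamma .$$
Sum over $t$ and use (9).

(ii) Let $\theta$ be the true bias and $\theta'$ the other, and put $\delta=|\theta-\theta'|\le1/3$. Their logits differ by at most $2\ln2$. So (8) gives $V=\theta$ unless $\sqrt{\Pr_{\theta'}/\Pr_\theta}\ge2^{-1/\gamma}$.

After $t$ tosses, this square root has mean $(1-D(\theta,\theta')/2)^t\le e^{-t\delta^2/2}$. By Markov's inequality, the expected number of tosses with $V\ne\theta$ is at most
$$\sum_{t\ge0}\min\bigl(1,2^{1/\gamma}e^{-t\delta^2/2}\bigr)\le1+\frac2{\delta^2}\Bigl(1+\frac{\ln2}\gamma\Bigr).$$
Each such toss contributes at most $\mathrm{kl}(\theta,\theta')\le\delta^2/(\theta'(1-\theta'))\le9\delta^2/2$. The total is at most $\frac12+9(1+\gamma^{-1}\ln2)\le16/\gamma$. $\blacksquare$

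Taking $\gamma=(2T)^{-1/2}$ gives regret at most $B\sqrt{8T}$, whatever the number of coins. On $\mathcal P$, every $\gamma\in[T^{-1/2},1]$ gives $H_TR_T\le34T$. The trade-off in Theorem 6 is thus tight up to constants, from bounded honest regret to honest regret of order $\sqrt T$.

## 6 Related works

Likelihood gambles and their binary utility are due to Giang and Shenoy [5]. Cattaneo [1] develops another likelihood decision theory, which includes minimizing the largest likelihood-weighted loss. With loss $1-v$, that criterion gives the price $1-\max_i\ell_i(1-v_i)$. It satisfies A1 and A3–A6, so our lower bounds apply to it. We know of no earlier regret lower bound derived from the likelihood-gamble axioms.

The closest quantitative work is by Poland and Hutter [10]. When one of $K$ equally weighted models is true, they show that certain MDL predictors have cumulative error of order $K$ in the worst case. The honest bound in Theorem 1 extends their Example 8 to all preferences, and Theorem 4 is an analogue of their upper bounds. In their example each toss eliminates a model. Lemma 1(iii) lets us keep every model and repeat the construction indefinitely.

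Grünwald and Kotłowski [6] prove a lower bound for all plug-in codes in misspecified one-parameter exponential families. It concerns the coefficient of $\ln T$. Linear regret for following the leader is classical [2]. Neither result covers the present rules, whose prices can lie strictly between the models' predictions and can respond to evidence arbitrarily slowly.

Several of our tools are borrowed. Lemma 1(iii) is a form of the drowning effect in possibility theory [3]. Choosing outcomes by a threshold on the forecast is the device of Oakes [9]. Theorem 2 uses the standard exponential potential [2], and Theorem 4 the standard Hellinger supermartingale. Identity (8) shows that the pricing formula averages perturbed leaders, and the rest of Theorem 7(i) follows the analysis of Hannan's method by Kalai and Vempala [8].

Tempering is also familiar. Houssineau and Chérief-Abdellatif [7] show that their axioms for possibilistic updating leave the exponent free. Theorems 2, 6 and 7 quantify what its choice can achieve for prices.

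## 7 Conclusion and further work

For $K$ arbitrary models, the best asymptotic regret per toss allowed by the likelihood-gamble axioms is $(1-1/K)\ln2$. For pairs of coins in $[1/3,2/3]$, the best regret has order $\sqrt T$, and no fixed preference has sublinear regret on all such pairs. Tempering the existing formula attains both optimal rates. Better rates require giving up an axiom or letting the preference depend on the model set.

The lower bounds concern finite model sets and prices used for both buying and selling. They do not give linear regret for the full Bernoulli family considered in [4]. Nor do they cover a Player who selects a forecast as an action under a scoring rule. We leave open the second-order term in Theorem 2 and the exact regret of the untempered formula for $K\ge3$.
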